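# Optimal Covariance-Based Dimension Reduction for K-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) is often used to reduce dimension before K-means clustering. To guarantee a clustering within a factor $1+\varepsilon$ of the optimum, it needs about $K/\varepsilon$ components. Here we prove that $O(\sqrt{K\ln K}/\varepsilon)$ dimensions suffice when principal components are combined with a random projection. We also prove matching lower bounds. Among randomized linear reductions chosen from the mean and covariance of the data, the optimal dimension is

$$\Theta\big(\min\{\sqrt{K\ln K}/\varepsilon,\ \ln K/\varepsilon^2\}\big)$$

for all $K\ge2$ and all $\varepsilon$ below an absolute constant, whatever algorithm is applied to the reduced data. If the cost of every partition must be preserved, and $\varepsilon\sqrt{K\ln K}$ is below an absolute constant, the same dimension is optimal among all embeddings, including nonlinear ones that depend on the whole data set. Deterministic covariance-based reductions to $m\ge K-1$ dimensions, followed by exact K-means, cannot improve on PCA in the worst case.

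## 1. Introduction

Clustering and dimension reduction are usually applied together. High dimensional data are mapped to a few coordinates, and K-means is run on the result. Ding and He (2004), building on Zha et al. (2002), gave a reason for choosing PCA in the first step. They showed that $K-1$ principal components solve a continuous relaxation of K-means, and that the remaining eigenvalues bound the objective from below. They argued that the principal subspace is therefore a particularly good place to cluster.

Later work made this quantitative. Clustering in $K$ principal directions loses at most a factor 2 (Drineas et al., 2004). A factor $1+\varepsilon$ is obtained with $O(K/\varepsilon^2)$ directions (Feldman et al., 2013), and in fact with $\lceil K/\varepsilon\rceil$, which is tight for PCA (Cohen et al., 2015).

Random projections offer a second route (Boutsidis et al., 2010; Cohen et al., 2015; Becchetti et al., 2019). Here $O(\varepsilon^{-2}\ln(K/\varepsilon))$ dimensions suffice (Makarychev et al., 2019). To our knowledge, the smaller of this bound and $K/\varepsilon$ was the best available for preserving the cost of every partition. The sharp dimension is known for preserving pairwise distances (Larsen & Nelson, 2017; Jain, 2026). Applied to $K$ points, however, those results cannot give a lower bound above $K$.

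In this paper we determine how far the PCA step can be improved using only the information that PCA uses. The answer is

$$m^*(K,\varepsilon)=\min\left\{\frac{\sqrt{K\ln K}}{\varepsilon},\ \frac{\ln K}{\varepsilon^2}\right\}. \tag{1}$$

For example, when $K=1/\varepsilon$, the earlier bounds give $\varepsilon^{-2}$ dimensions, while Eq.(1) gives $\varepsilon^{-3/2}\sqrt{\ln(1/\varepsilon)}$. We prove the following.

(a) A randomized linear map to $O(m^*)$ dimensions, computed from the covariance matrix, preserves the cost of every partition within $1\pm\varepsilon$ with probability $0.9$ (Theorem 3.3 and Corollary 3.4).

(b) When $\varepsilon\sqrt{K\ln K}$ is below an absolute constant, any embedding with this property needs $\Omega(m^*)$ dimensions on some data set (Theorem 3.6).

(c) For all $K\ge2$ and all $\varepsilon$ below an absolute constant, covariance-based linear maps need $\Omega(m^*)$ dimensions even to find one near-optimal partition (Theorem 4.3).

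(d) For $m\ge K-1$, PCA has exactly the best worst-case ratio among deterministic covariance-based linear maps followed by exact K-means (Theorem 4.2).

Our map treats the top of the spectrum exactly and the rest randomly. The same idea underlies the Hutch++ trace estimator (Meyer et al., 2021). The new point in the upper bound is that controlling all partitions at once costs only a factor $\sqrt{K\ln K}$, for any number of data points.

**Notation.** The data matrix is $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{d\times n}$. A partition $P$ has at most $K$ clusters $C_1,\dots,C_K$, where $K\ge2$. Its $n\times K$ indicator matrix $H=H_P$ has columns $\mathbf 1_{C_k}/\sqrt{|C_k|}$, with a zero column for an empty cluster. The K-means objective is

$$J(X,P)=\|X\|_F^2-B(X,P),\qquad B(X,P)=\|XH\|_F^2=\sum_k\frac{\big|\sum_{i\in C_k}\mathbf x_i\big|^2}{|C_k|}. \tag{2}$$

It is translation invariant, and its minimum over $P$ is $J_{\rm opt}(X)$. We write $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change from line to line. A Gaussian matrix has independent $N(0,1)$ entries.

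Let $Y$ be the centered data. The covariance matrix $YY^T$, without the factor $1/n$, has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The bound of Ding and He is

$$J(X,P)\ \ge\ T:=\sum_{k\ge K}\lambda_k. \tag{3}$$

A matrix $\tilde X\in\mathbb R^{m\times n}$ is an *$\varepsilon$-sketch* of $X$ if, for some real number $c_0$,

$$|J(\tilde X,P)+c_0-J(X,P)|\le\varepsilon J(X,P)\quad\text{for all }P. \tag{4}$$

An optimal partition of a sketch is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal for $X$. A *covariance-based rule* sees $n,d,K$, the mean and the covariance matrix. It chooses an $m\times d$ matrix $F$, possibly at random, and the reduced data are $FX$.

PCA is such a rule. Let $U$ hold the first $m\ge K-1$ principal directions, and put $R=(I-UU^T)Y$. The range of $H$ contains the all-ones vector, which $R$ annihilates. Ky Fan's theorem therefore gives

$$0\le J(U^TX,P)+\|R\|_F^2-J(X,P)=\|RH\|_F^2\le\sum_{k=m+1}^{m+K-1}\lambda_k\le\frac{K-1}{m}\,T. \tag{5}$$

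This is the bound of Cohen et al. (2015) for centered data. It shows that exact K-means after PCA has approximation ratio at most $1+(K-1)/m$.

## 2. 2-way clustering

We begin with $K=2$, where PCA turns out to be optimal up to a constant. The same data set will serve for general $K$.

Let $X_N$ consist of two copies of the cross-polytope in $\mathbb R^N$:

$$\mathbf a_j^\pm=\pm\mathbf e_j,\qquad \mathbf b_j^\pm=\pm\mathbf e_j,\qquad j=1,\dots,N.$$

Suppose that $\tilde{\mathbf a}_j^\pm,\tilde{\mathbf b}_j^\pm\in\mathbb R^m$ form an $\varepsilon$-sketch. We do not assume that equal points have equal images. Put

$$\boldsymbol\alpha_i=\tfrac12(\tilde{\mathbf a}_i^+-\tilde{\mathbf a}_i^-),\qquad \boldsymbol\beta_j=\tfrac12(\tilde{\mathbf b}_j^+-\tilde{\mathbf b}_j^-),\qquad E_{ij}=\langle\boldsymbol\alpha_i,\boldsymbol\beta_j\rangle-\delta_{ij}.$$

A *block* is a pair of nonzero vectors $\xi,\zeta\in\{0,\pm1\}^N$, with supports $I$ and $I'$. It defines two clusters. The first is

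$$\{\mathbf a_i^{\xi_i}:i\in I\}\cup\{\mathbf b_j^{\zeta_j}:j\in I'\},$$

and the second has all signs reversed. The *value* of the block is $\xi^TE\zeta/(|I|+|I'|)$.

Blocks are *disjoint* if their sets $I$ are disjoint and their sets $I'$ are disjoint. A family of disjoint blocks defines a partition, in which the unused points, if any, form one further cluster.

**Lemma 2.1.** (a) For every $S\subseteq\{1,\dots,N\}$, at most $2m$ indices $i\in S$ satisfy $\sum_{j\in S}E_{ij}^2<1/2$.

(b) If a family of disjoint blocks defines at most $K$ clusters, its values sum to at most $\varepsilon N$.

*Proof.* (a) Let $S'$ be the set of these indices. The principal submatrix of $E$ on $S'$ is a matrix of rank at most $m$ minus the identity. It acts as $-I$ on a subspace of dimension at least $|S'|-m$, so its squared Frobenius norm is at least $|S'|-m$. By the choice of $S'$, this squared norm is at most $|S'|/2$. Hence $|S'|\le2m$.

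(b) In the sketch, the two clusters of a block have sums

$$\mathbf w\pm\Big(\sum_i\xi_i\boldsymbol\alpha_i+\sum_j\zeta_j\boldsymbol\beta_j\Big),$$

where $\mathbf w$ depends only on $I$ and $I'$. Together they contribute

$$\frac{2|\mathbf w|^2+2\big|\sum_i\xi_i\boldsymbol\alpha_i+\sum_j\zeta_j\boldsymbol\beta_j\big|^2}{|I|+|I'|}$$

to $B$. In the original data they contribute $2|\xi+\zeta|^2/(|I|+|I'|)$.

Let $P$ be the partition of the family, and let $P'$ be obtained by replacing every $\zeta$ by $-\zeta$. Then

$$[J(\tilde X,P')-J(X_N,P')]-[J(\tilde X,P)-J(X_N,P)]=8\sum_{\rm blocks}\frac{\xi^TE\zeta}{|I|+|I'|}.$$

Every partition of $X_N$ costs at most $4N$. By Eq.(4), the left side is at most $8\varepsilon N$. □

**Theorem 2.2.** For any $K\ge2$, an $\varepsilon$-sketch of $X_{4m}$ in $\mathbb R^m$ has $\varepsilon\ge1/(32m)$.

*Proof.* By Lemma 2.1(a), at least $2m$ rows of $E$ have norm at least $1/\sqrt2$. Let $\zeta$ be uniform in $\{\pm1\}^{4m}$. Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) gives $\mathbb E|(E\zeta)_i|\ge1/2$ for each such row. Thus some $\zeta$ has $\|E\zeta\|_1\ge m$.

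Choose $\xi\in\{\pm1\}^{4m}$ to match the signs of $E\zeta$. This block uses all points and has value at least $1/8$. Lemma 2.1(b) gives $1/8\le4\varepsilon m$. □

**Remarks.** (1) With Eq.(5), this shows that the optimal sketch dimension for $K=2$ is $\Theta(1/\varepsilon)$. (2) Part (a) is a simple case of the principle that perturbed identity matrices have high rank (Alon, 2009).

## 3. K-way Clustering

The loss in Eq.(5) grows linearly in $K$, because PCA may discard $K-1$ directions that separate clusters. A random projection of the discarded part keeps their contribution on average. We show that the remaining fluctuation grows only like $\sqrt{K\ln K}$.

### Principal components with a random tail

We use two standard facts.

* *Sudakov–Fernique inequality* (see Vershynin, 2018). If finite centered Gaussian processes satisfy $\mathbb E(V_s-V_t)^2\le\mathbb E(W_s-W_t)^2$ for all $s,t$, then $\mathbb E\max V\le\mathbb E\max W$.
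* For a Gaussian matrix $G$ with $t$ rows and a fixed matrix $R$, we have $\mathbb E\|GR\|\le\sqrt t\,\|R\|+\|R\|_F$ (Halko et al., 2011, Proposition 10.1).

Put $\kappa=\sqrt{6K\ln K}$.

**Lemma 3.1.** Let $A$ be a $d\times n$ matrix and $\Gamma$ a $d\times K$ Gaussian matrix. Then

$$\mathbb E\max_P|\langle\Gamma,AH_P\rangle|\le\kappa\|A\|_F.$$

*Proof.* Let $\mathbf a_i$ and $\mathbf g_k$ be the columns of $A$ and $\Gamma$. Two applications of Cauchy–Schwarz give

$$|\langle\Gamma,AH\rangle|\le\sum_k\Big(\sum_{i\in C_k}\langle\mathbf g_k,\mathbf a_i\rangle^2\Big)^{1/2}\le\sqrt K\Big(\sum_i\max_k\langle\mathbf g_k,\mathbf a_i\rangle^2\Big)^{1/2}.$$

The right side does not depend on $P$. Standard normal variables $\gamma_k$ satisfy $\mathbb Ee^{\gamma_k^2/4}=\sqrt2$, so $\mathbb E\max_k\gamma_k^2\le4\ln(\sqrt2K)\le6\ln K$. Jensen's inequality finishes the proof. □

This step uses the fact that each point lies in only one cluster. The continuous relaxation forgets that fact.

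**Lemma 3.2.** Let $R$ be a $d\times n$ matrix and $G$ a $t\times d$ Gaussian matrix. Then

$$\mathbb E\max_P\Big|\frac1t\|GRH_P\|_F^2-\|RH_P\|_F^2\Big|\le4\sqrt2\,\kappa\left(\frac{2\|R\|\,\|R\|_F}{\sqrt t}+\frac{\|R\|_F^2}{t}\right).$$

*Proof.* Put $M_H=RH(RH)^T$. Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent Gaussian matrices, and

$$G^TG-G'^TG'=G_+^TG_-+G_-^TG_+.$$

Since $\mathbb EG'^TG'=tI$ and $M_H$ is symmetric, Jensen's inequality gives

$$\mathbb E\max_H|\langle G^TG-tI,M_H\rangle|\le2\,\mathbb E\max_H|\langle G_-,G_+M_H\rangle|. \tag{6}$$

Condition on $G_+$, and put $S=G_+R$ and $V_H=\langle G_-,SH(RH)^T\rangle$. Add $H=0$ to the index set. By symmetry, $\mathbb E\max|V_H|\le2\,\mathbb E\max V_H$.

All indices satisfy $\|H\|\le1$. Therefore

$$\|SH(RH)^T-SH'(RH')^T\|_F\le\|S\|\,\|R(H-H')\|_F+\|R\|\,\|S(H-H')\|_F.$$

So the increments of $V$ are dominated by those of

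$$W_H=\sqrt2\,\|S\|\,\langle\Gamma_1,RH\rangle+\sqrt2\,\|R\|\,\langle\Gamma_2,SH\rangle,$$

where $\Gamma_1,\Gamma_2$ are independent Gaussian matrices. Sudakov–Fernique and Lemma 3.1 give

$$\mathbb E\big[\max_HV_H\,\big|\,G_+\big]\le\sqrt2\,\kappa\,\big(\|S\|\,\|R\|_F+\|R\|\,\|S\|_F\big).$$

Now use $\mathbb E\|S\|\le\sqrt t\|R\|+\|R\|_F$ and $\mathbb E\|S\|_F\le\sqrt t\|R\|_F$. Substitute into Eq.(6) and divide by $t$. □

We can now define the reduction. Fix an integer $t\ge K$. Let $U$ hold the first $2t$ principal directions, or all of them if $d\le2t$. Let $G$ be a $t\times d$ Gaussian matrix, and set

$$F\mathbf x=\Big(U^T\mathbf x,\ \ t^{-1/2}\,G(I-UU^T)\mathbf x\Big). \tag{7}$$

This is a covariance-based rule with at most $3t$ coordinates.

**Theorem 3.3.** For every data set and every $t\ge K$, the map of Eq.(7) satisfies

$$\mathbb E\max_P|J(FX,P)-J(X,P)|\ \le\ \frac{43\sqrt{K\ln K}}{t}\,T\ \le\ \frac{43\sqrt{K\ln K}}{t}\,J_{\rm opt}(X).$$

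*Proof.* Put $R=(I-UU^T)Y$. Then $\|R\|_F^2\le T$ and $\|R\|^2=\lambda_{2t+1}\le T/t$. The objective is additive over orthogonal coordinates, so

$$J(FX,P)-J(X,P)=\Big(\tfrac1t\|GR\|_F^2-\|R\|_F^2\Big)-\Big(\tfrac1t\|GRH\|_F^2-\|RH\|_F^2\Big).$$

The first term has mean zero and variance $(2/t)\sum_{k>2t}\lambda_k^2\le2T^2/t^2$. By Lemma 3.2, the expected maximum absolute value of the second is at most $12\sqrt2\,\kappa T/t$. Finally, $\sqrt2+12\sqrt2\,\kappa\le43\sqrt{K\ln K}$, and Eq.(3) gives $T\le J_{\rm opt}$. □

**Corollary 3.4.** For $K\ge2$ and $0<\varepsilon<1/4$, there is a covariance-based rule with $m\le Cm^*(K,\varepsilon)$ such that $FX$ is an $\varepsilon$-sketch, with $c_0=0$, with probability at least $0.9$.

*Proof.* Suppose that $K\le\varepsilon^{-2}\ln K$, so that $m^*=\sqrt{K\ln K}/\varepsilon\ge K$. Apply Theorem 3.3 with $t=\lceil430m^*\rceil$, and then Markov's inequality.

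Otherwise $m^*=\varepsilon^{-2}\ln K$ and $\ln(K/\varepsilon)\le C\ln K$. This range is already known. Makarychev et al. (2019, Theorem 1.3) prove that a data-independent random linear map to $O(\varepsilon^{-2}\ln(K/(\varepsilon\delta)))$ dimensions preserves the cost of all partitions into $K$ clusters within $1\pm\varepsilon$, with probability $1-\delta$. Apply this with $\delta=0.1/K$ to each number of clusters up to $K$. □

### Kernel K-means

Eq.(7) needs only the coordinates of the points in the principal basis. These are $\lambda_k^{1/2}\mathbf v_k(i)$, where the $\mathbf v_k$ are the unit eigenvectors of the centered Gram matrix. Theorem 3.3 therefore applies to any positive semidefinite kernel. One keeps $2t$ kernel principal coordinates and adds $t$ random combinations of the others.

### Lower bound for arbitrary embeddings

We return to the data set of §2. We will find order $K$ disjoint blocks, each of value at least $c\sqrt{\ln K/K}$. The rows of $E$ may be sparse or spread out, so we need a tail bound that covers both cases. Its proof uses the stopping argument of Hoffmann-Jørgensen (1974).

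**Lemma 3.5.** Let $K\ge8$ and $p=\lfloor\log_4(K/2)\rfloor$. Let the $\zeta_j$ be independent, equal to $+1$ and $-1$ with probability $1/(2K)$ each, and $0$ otherwise. For a vector $\mathbf v\ne0$, put $\theta=\frac18|\mathbf v|\sqrt{p/K}$. Then

$$\Pr\big(|\langle\mathbf v,\zeta\rangle|>\theta\big)\ge\frac1{2K}.$$

*Proof.* Put $V=\langle\mathbf v,\zeta\rangle$ and $\pi=\Pr(|V|>\theta)$. Suppose first that some $|v_j|>\theta$. Whatever the other coordinates of $\zeta$ are, one of the values $\zeta_j=\pm1$ gives $|V|>\theta$. Thus $\pi\ge1/(2K)$.

Now let all $|v_j|\le\theta$, and suppose that $\pi<1/(2K)$. Then $2\pi\cdot4^p\le1/2$. Lévy's inequality for independent symmetric variables says that, in any ordering of the summands, some partial sum exceeds $\theta$ in absolute value with probability at most $2\pi$.

When a partial sum first exceeds $2r\theta$ in absolute value, it is at most $(2r+1)\theta$. To pass $2(r+1)\theta$, the later summands must have a partial sum exceeding $\theta$ in absolute value. This has probability at most $2\pi$, by Lévy's inequality with those summands placed first. Induction gives $\Pr(|V|>2r\theta)\le(2\pi)^r$ for all integers $r\ge0$. Since $r+1\le2^r$,

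$$\mathbb EV^{2p}\le(2\theta)^{2p}\sum_{r\ge0}(r+1)^{2p}(2\pi)^r\le2\Big(\frac{p|\mathbf v|^2}{16K}\Big)^p. \tag{8}$$

On the other hand, $2p\le K$. Hence for $1\le l\le p$,

$$\mathbb E\zeta_j^{2l}=1/K\ \ge\ (2l-1)!!\,K^{-l}.$$

The right side is the corresponding moment of $N(0,1/K)$, and all odd moments vanish. Expanding $V^{2p}$ gives

$$\mathbb EV^{2p}\ge(2p-1)!!\,\Big(\frac{|\mathbf v|^2}{K}\Big)^p\ge\Big(\frac{p|\mathbf v|^2}{eK}\Big)^p.$$

This contradicts Eq.(8). □

**Theorem 3.6.** Let $K\ge2$ and $m\ge K\ln K$. There is a data set of at most $36m$ points for which every $\varepsilon$-sketch in $\mathbb R^m$ has

$$\varepsilon\ge c\,\frac{\sqrt{K\ln K}}{m}.$$

Consequently, when $\varepsilon\sqrt{K\ln K}$ is below an absolute constant, the least dimension in which every data set has an $\varepsilon$-sketch is $\Theta(\sqrt{K\ln K}/\varepsilon)$.

*Proof.* Theorem 2.2 covers $K<8$, so let $K\ge8$. Put $s=\lceil8m/K\rceil$ and $N=Ks$. Then $8m\le N\le9m$ and $s\ge8\ln K\ge3\ln(4K)$. We take the data set $X_N$ and construct $\lfloor K/6\rfloor$ disjoint blocks one at a time. Each will have $|I|+|I'|\le3s$.

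Let $S$ be the set of indices not yet used in any support. Then $|S|\ge N/2$. Call $i\in S$ *good* if $\sum_{j\in S}E_{ij}^2\ge1/2$. By Lemma 2.1(a), at least $N/4$ indices are good.

Draw $\zeta$ on $S$ as in Lemma 3.5, and set it to zero elsewhere. Its expected support size is at most $s$. By Chernoff's bound, the support exceeds $2s$ with probability at most $e^{-s/3}\le1/(4K)$. Put $\theta_0=\frac18\sqrt{p/(2K)}$. For each good $i$,

$$\Pr\big(|(E\zeta)_i|>\theta_0\ \text{ and }\ |\operatorname{supp}\zeta|\le2s\big)\ge\frac1{4K}.$$

The expected number of good indices for which this event occurs is at least $N/(16K)=s/16$. So some $\zeta$ with support size at most $2s$ has $|(E\zeta)_i|>\theta_0$ on a set $I\subseteq S$ of size $\lceil s/16\rceil$.

Let $\xi$ equal the sign of $E\zeta$ on $I$ and zero elsewhere. This is the next block. Its value is at least $(s/16)\theta_0/(3s)=\theta_0/48$.

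The blocks define at most $2\lfloor K/6\rfloor+1\le K$ clusters. Lemma 2.1(b) gives

$$9\varepsilon m\ \ge\ \varepsilon N\ \ge\ \lfloor K/6\rfloor\,\theta_0/48\ \ge\ c\sqrt{K\ln K}.$$

For the last statement, let $c$ be the constant in the theorem and suppose that $\varepsilon\sqrt{K\ln K}\le c/4$. Then $m=\lfloor c\sqrt{K\ln K}/(2\varepsilon)\rfloor$ is at least $K\ln K$, and this dimension does not suffice. Corollary 3.4 gives the upper bound. □

## 4. Examples

In practice one wants a single good partition, which is less than a sketch provides. For unrestricted maps this weaker goal is trivial, since each point can be mapped to its optimal cluster label. We now give two examples showing that it is no easier for covariance-based rules.

### Variance without clusters

Both examples use points that contribute to the covariance but cannot be clustered usefully. The profile $1/\sqrt i$ is a standard device for this; see Lev (2015, §1.3).

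**Lemma 4.1.** For every $d$ and $\eta>0$, there are arbitrarily large $M$ and points $\mathbf w_1,\dots,\mathbf w_M\in\mathbb R^d$ such that

$$\sum_i\mathbf w_i=0,\qquad\sum_i\mathbf w_i\mathbf w_i^T=I,\qquad\Big|\sum_{i\in S}\mathbf w_i\Big|^2\le\eta|S|\quad\text{for all }S.$$

*Proof.* Let $h=\sum_{i\le L}1/i$. Take the points $\pm\mathbf e_j/\sqrt{2ih}$ for $i\le L$ and $j\le d$. The first two properties are immediate. If $S$ has $t_j$ points on axis $j$, the $j$th coordinate of its sum is at most $2\sqrt{t_j}/\sqrt{2h}$ in absolute value. The squared norm of the sum is therefore at most $2|S|/h$. Take $L$ large. □

### A hidden simplex

**Theorem 4.2.** Fix $m\ge1$, $K\ge2$ and $\gamma>0$. For every deterministic covariance-based rule with $m$ coordinates, there are data $X$ and an optimal partition $P$ of $FX$ such that

$$J(X,P)\ge\Big(1+\frac{K-1}{m}-\gamma\Big)J_{\rm opt}(X).$$

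*Proof.* Let $d=m+K-1$, and take $\mathbf w_1,\dots,\mathbf w_M$ from Lemma 4.1 in dimension $m$. Let $F$ be the rule's output for $KM$ points with mean zero and covariance $I_d$.

Choose a subspace $V\subseteq\ker F$ of dimension $K-1$, and place the $\mathbf w_i$ in $V^\perp$. Let $\mathbf s_1,\dots,\mathbf s_K$ be a centered regular simplex in $V$, scaled so that $\sum_k\mathbf s_k\mathbf s_k^T$ is the identity on $V$. The points

$$\mathbf x_{k,i}=\mathbf s_k/\sqrt M+\mathbf w_i/\sqrt K$$

have mean zero and covariance $I_d$, so the rule outputs $F$. Grouping them by $k$ costs $m$.

The image $F\mathbf x_{k,i}$ depends only on $i$. Assign the images to their nearest optimal centroids, breaking ties consistently. This gives an optimal partition $P$ of $FX$ whose clusters have the form $\{1,\dots,K\}\times S$. Each contributes $|\sum_{i\in S}\mathbf w_i|^2/|S|\le\eta$ to $B(X,P)$. Hence $J(X,P)\ge m+K-1-K\eta$. Take $\eta\le\gamma m/K$. □

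For $m\ge K-1$ this matches Eq.(5) exactly. The randomness in Eq.(7) is therefore essential to its improvement over PCA.

### Gaussian points

We now allow a randomized rule, followed by any *decoder*. The decoder sees $F$, $FX$, the mean and the covariance. It may use randomness and unlimited computation, and it outputs a partition.

**Theorem 4.3.** Let $K\ge2$ and $m\ge\ln K$. For every covariance-based rule with $m$ coordinates and every decoder, there is a data set on which, with probability at least $3/4$, the output $P$ satisfies

$$J(X,P)\ge\left(1+c\,\min\Big\{\frac{\sqrt{K\ln K}}{m},\ \sqrt{\frac{\ln K}{m}}\Big\}\right)J_{\rm opt}(X)>0. \tag{9}$$

Consequently, for $\varepsilon$ below an absolute constant, achieving ratio $1+\varepsilon$ with probability $1/2$ on every data set requires $\Omega(m^*(K,\varepsilon))$ coordinates.

The idea is that a good partition of Gaussian points exploits chance correlations in all coordinates, while the decoder sees only $m$ of them. Lemma 4.1 lets us make the covariance uninformative.

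We use the following standard facts; see Vershynin (2018) and Boucheron et al. (2013).

(i) For independent standard normals $\gamma_i$ and weights $\omega_i\ge0$, with probability at least $1-e^{-x}$,
$$\sum_i\omega_i\gamma_i^2\le\sum_i\omega_i+2|\omega|_2\sqrt x+2|\omega|_\infty x.$$
Also $\Pr(\chi_d^2\le d/2)\le e^{-d/16}$ (Laurent & Massart, 2000).

(ii) *Sudakov's inequality.* If $l$ vectors $\mathbf u_i$ have pairwise distances at least $\rho$ and $\mathbf z$ is standard Gaussian, then $\mathbb E\max_i\langle\mathbf z,\mathbf u_i\rangle\ge c\rho\sqrt{\ln l}$.

(iii) An $L$-Lipschitz function of a Gaussian matrix has variance at most $L^2$.

(iv) A $d\times N$ Gaussian matrix has norm at most $\sqrt d+\sqrt N+3$ with probability at least $0.98$.

*Proof.* Let $a$ be a large absolute integer, chosen at the end. Until then, $c$ and $C$ do not depend on $a$. Put

$$k=K-1,\quad s=a\lceil m/k\rceil,\quad N=ks,\quad d=a^2m,\quad\Delta=k\sqrt{sm\ln K}.$$

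Since $\ln K\le\min\{k,m\}$ and $s\ge a$, we have

$$s\ln K\le2am,\qquad N\ln K\le\sqrt{2a}\,\Delta,\qquad\sqrt{kd}\le2\sqrt a\,\Delta,\qquad\Delta\ge1. \tag{10}$$

*Step 1: the data.* Let $Z=(\mathbf z_1,\dots,\mathbf z_N)$ be a $d\times N$ Gaussian matrix. Put $\beta=18(N+d)$. By (iv), the event $\mathcal G=\{2\|Z\|^2\le\beta\}$ has probability at least $0.98$. On $\mathcal G$, define

$$A=(\beta I-2ZZ^T)^{1/2}\,O,$$

where $O$ is an independent, uniformly distributed orthogonal matrix. Take points $\mathbf w_i\in\mathbb R^d$ from Lemma 4.1, with $\eta$ so small and $M$ so large that

$$(K+1)\beta\eta+\beta NK/M\le1.$$

The data $X$ consist of the $2N$ *signed points* $\pm\mathbf z_j$ and the $M$ *filler points* $A\mathbf w_i$. Their mean is zero and their covariance is exactly $\beta I$.

*Step 2: removing the filler.* A *family* $Q$ is a list of $k$ disjoint, possibly empty sets $Q_1,\dots,Q_k$ of signed points. There are $K^{2N}$ families. Let $H_Q$ be the $N\times k$ matrix for which column $l$ of $ZH_Q$ is the sum of $Q_l$ divided by $\sqrt{|Q_l|}$. That is, $H_Q$ is $[I,-I]$ times the indicator matrix of $Q$. Thus

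$$\|H_Q\|^2\le2,\qquad\|H_Q\|_F^2\le k.$$

Put $\Phi=\max_Q\|ZH_Q\|_F$. Any family extends to a partition by placing all other points in the last cluster. Hence $\max_PB(X,P)\ge\Phi^2$.

Conversely, given $P$, delete a largest cluster and all filler points, and call the resulting family $Q(P)$. The deleted cluster has at least $M/K$ points. The sum of its signed points has squared norm at most $N\|Z\|^2\le\beta N/2$. Since $\|A\|^2\le\beta$, this cluster contributes at most $\beta NK/M+2\beta\eta$ to $B(X,P)$.

For the other clusters, separate the signed points from the filler using

$$\frac{|\mathbf u+\mathbf v|^2}{n_1+n_2}\le\frac{|\mathbf u|^2}{n_1}+\frac{|\mathbf v|^2}{n_2}.$$

Each filler part contributes at most $\beta\eta$. Therefore $B(X,P)\le\|ZH_{Q(P)}\|_F^2+1$, and

$$J(X,P)-J_{\rm opt}(X)\ge\Phi^2-\|ZH_{Q(P)}\|_F^2-1. \tag{11}$$

*Step 3: what the decoder can achieve.* The input to the rule is always the same, so we may draw $F$ independently of $Z$ and $O$. The reduced data are determined by $FZ$ and $FA$.

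For any matrix $L$, the distribution of $LO$ depends only on $LL^T$. Hence, given $F$ and $Z$, the distribution of $FA$ depends only on

$$\beta FF^T-2(FZ)(FZ)^T.$$

The decoder's input can thus be simulated from $F$, $FZ$ and fresh randomness. If this matrix is not positive semidefinite, let the simulation output a fixed partition. On $\mathcal G$, the simulation has the true joint distribution of $(Z,P)$. The right side of Eq.(11) depends only on $(Z,P)$, so we may analyze the simulation, with $Z$ an unconditioned Gaussian matrix.

Fix $F$, and choose an $m$-dimensional subspace containing its row space. Let $Z_1$ and $Z_2$ be the coordinates of $Z$ in this subspace and in its orthogonal complement. They are independent Gaussian matrices, and $Q(P)$ is independent of $Z_2$.

For a fixed family $Q$ and an $r\times N$ Gaussian matrix $Z'$, fact (i) gives

$$\|Z'H_Q\|_F^2\le rk+2\sqrt{2rkx}+4x$$

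with probability at least $1-e^{-x}$. Apply this to $Z_1$ and all families, with $x=2N\ln K+3$. Apply it to $Z_2$ and the single family $Q(P)$, with $x=3$. By Eq.(10), with probability at least $0.9$,

$$\|ZH_{Q(P)}\|_F^2\le kd+C\sqrt a\,\Delta. \tag{12}$$

*Step 4: what the optimum achieves.* We build a family in $s$ rounds. In each round, each of the $k$ sets receives one signed point. Let $\mathbf u_l$ denote the current sum of set $l$. The vectors $\mathbf z_j$ are revealed in order. Each goes to the set, among those not yet served in this round, that maximizes $|\langle\mathbf z_j,\mathbf u_l\rangle|$. It is given the sign that makes the inner product nonnegative. Call this inner product $g_j$. All final sets have size $s$, so

$$\Phi^2\ge\frac1s\sum_l|\mathbf u_l|^2=\frac1s\sum_j\big(|\mathbf z_j|^2+2g_j\big). \tag{13}$$

Consider the event that every signed sum of $r\le2s$ distinct columns of $Z$ has squared norm at least $rd/2$. The number of such sums is at most

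$$(ek)^{2s}\le e^{5s\ln K}\le e^{10am}.$$

Each fails with probability at most $e^{-a^2m/16}$. For large $a$, the event has probability at least $1/2$.

Suppose that $\mathbf z_j$ arrives in round $r+1\ge2$, when $i$ sets are still unserved. On the event just described, the $2i$ vectors $\pm\mathbf u_l$ of those sets have pairwise distances at least $\sqrt{rd}$. This separation therefore holds with probability at least $1/2$. It depends only on earlier columns, which are independent of $\mathbf z_j$. Since $g_j\ge0$ always, fact (ii) gives

$$\mathbb Eg_j\ge c\sqrt{rd\ln(2i)}.$$

Sum over $1\le r<s$ and $1\le i\le k$, noting that $2i\ge K$ for at least half of the values of $i$. Eq.(13) gives

$$\mathbb E\Phi^2\ge kd+c_1k\sqrt{sd\ln K}=kd+c_1a\Delta=:b,$$

where $c_1>0$ does not depend on $a$.

The function $\Phi$ is $\sqrt2$-Lipschitz in $Z$, so its variance is at most 2. Thus $\mathbb E\Phi\ge\sqrt b-\sqrt2$. By Chebyshev's inequality, $\Phi\ge\sqrt b-9\ge0$ with probability at least $0.95$. In that case Eq.(10) gives

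$$\Phi^2\ge b-18\sqrt b\ge kd+c_1a\Delta-C\sqrt a\,\Delta. \tag{14}$$

*Step 5: conclusion.* The event $\mathcal G$ and Eqs.(12, 14) hold together with probability more than $3/4$. Fix $a$ large enough that Eq.(11) then gives

$$J(X,P)-J_{\rm opt}(X)\ge\Delta.$$

By averaging, some fixed data set has this property with probability at least $3/4$ over the rule and the decoder. We may take its $2N>K$ signed points to be distinct, so that $J_{\rm opt}>0$. With $a$ now fixed,

$$J_{\rm opt}(X)\le\beta d\le Cm\max\{m,K\},\qquad\Delta\ge c\sqrt{K\ln K\cdot m\max\{m,K\}}.$$

Dividing proves Eq.(9).

Solving Eq.(9) for $m$ gives the last statement when $m\ge\ln K$. A rule with $m<\ln K$ can be padded with zero rows to $\lceil\ln K\rceil$ coordinates. Eq.(9) then gives a constant relative loss, which excludes all sufficiently small $\varepsilon$. □

### Discussions

Corollary 3.4 and Theorem 4.3 determine, up to absolute constants, the dimension that covariance-based reductions need for small $\varepsilon$. PCA has the optimal order when $K$ is bounded. For $K\le\varepsilon^{-2}\ln K$, its worst-case dimension is too large by a factor of order $\sqrt{K/\ln K}$. The eigenvalue bound of Ding and He remains central to the improvement, since it is what makes the residual small in operator norm relative to every clustering cost.

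For arbitrary embeddings, Theorem 3.6 gives the same answer when $K\ln K\le c\varepsilon^{-2}$. At the other end, a sketch of $K$ points preserves their pairwise distances. The bound of Larsen and Nelson (2017) then matches $m^*$ when $K\ge\varepsilon^{-2-\gamma}$, for fixed $\gamma>0$ and small $\varepsilon$. We have not determined the optimal dimension for arbitrary embeddings in the remaining range, where $K$ is close to $\varepsilon^{-2}$.
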